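\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic,xcolor,mdframed,hyperref}
\newmdenv[linecolor=black,backgroundcolor=gray!10,linewidth=1pt]{mybox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Random Launch Dates Make the Median Treatment Effect Estimable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Median Treatment Effect (MTE) is the median of the individual treatment effects in a population. It cannot be estimated in a one-period experiment, whatever the design or the sample size. We study experiments that run over time, in which an irreversible treatment is launched on a date of the experimenter's choosing, and an individual's effect is a weighted average over the next $H$ periods. We show that with harmonic weights a random launch date makes every \emph{individual} effect estimable, and the MTE with it. For additive tolerance $\gamma$, the rank error on $n$ individuals is $O(H^{-\gamma}+n^{-1/2})$. The exponent $\gamma$ is optimal over all weights, all adaptive designs and all estimators. More generally, the optimal rank error is exactly half of a quantity that we call \emph{forecast variability}. By bounding this quantity, we characterize the weights for which the MTE is estimable, and we determine the optimal error up to a constant factor for every discount function. The untreated outcomes may be arbitrary bounded sequences. We assume no stationarity, parallel trends, factor structure or limit on carryover.
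\end{abstract}

\section{Introduction}

Randomization lets us estimate an average treatment effect without modeling the outcomes. An average can be positive when most people are harmed, so there is a long-standing interest in the distribution of the individual effects~\citep{hsc}. Here randomization has seemed to offer much less. An experiment reveals the marginal distributions of the two potential outcomes, and these only bound the quantiles of their difference~\citep{makarov,fanpark}. \citet{ab} found the resulting limit for the Median Treatment Effect (MTE) in a finite population. For $k$-ary outcomes, every design has worst-case rank error at least $\frac12\cdot\frac{2k-3}{2k-1}$ in large samples, and this tends to the trivial value $\frac12$ as $k$ grows.

Existing work either attains such bounds~\citep{duli} or narrows them with covariates~\citep{kallus,jls,fava}. The bounds close when the covariates happen to predict the outcomes, which the experimenter cannot arrange. Panel methods go further by modeling the untreated outcomes, for example with a factor structure~\citep{adh} or a stable copula~\citep{callaway}. Design-based analyses of random treatment timing avoid such models. Their guarantees concern average effects~\citep{atheyimbens,roth}, or regret against the best synthetic control~\citep{chen}, which may itself be inaccurate.

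We keep the finite population and the arbitrary outcomes of \citet{ab}, and let the experiment run over time. Treatment is irreversible and may have any dynamic effect, so an individual cannot be switched back and forth. An individual's effect is the average of her effects in the $H$ periods after launch, with weights $w_1,\dots,w_H$ fixed in advance. No untreated outcome that enters this average is observed for a treated individual.

The closest earlier idea is selective prediction. \citet{drucker} showed that the mean of an arbitrary bounded sequence over an upcoming window can be predicted if the forecaster chooses both the start and the length of the window. The root mean squared error is of order $1/\sqrt{\log H}$, which is optimal~\citep{qv}. In an experiment, that scheme would leave the horizon of the estimand to chance. Our weights are prespecified, and the error is of order $1/\log H$ with exponential tails. We address three questions.

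\begin{mybox}
\begin{enumerate}
\item \textbf{Can design alone make the median estimable?} Yes. With harmonic weights $w_u\propto 1/u$ and a random launch date, the effect on each individual can be estimated consistently as $H\to\infty$.
\item \textbf{What governs the error?} The optimal rank error is exactly half the minimax probability of failing to forecast one untreated sequence. We call this probability \emph{forecast variability}.
\item \textbf{What are the limits?} We characterize the weights that make the MTE estimable. Flat windows and exponential discounting never do, and harmonic weights are asymptotically optimal, including the leading constant.
\end{enumerate}
\end{mybox}

\subsection{Technical Overview}

Let $b_1,b_2,\dots\in[0,1]$ be the untreated outcomes of one individual, and suppose that she is treated after period $s$. The unobserved part of her effect is $Y_s=\sum_u w_ub_{s+u}$. We allow an estimate of the MTE an additive error $\gamma$ and a rank error $\eps$.

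\subsubsection{Can Design Make the Median Estimable?}

We forecast $Y_s$ by reflecting the past in the launch date, that is, by $\sum_u w_ub_{s+1-u}$. For flat weights this fails badly, because $b$ can oscillate on the time scale $H$. For harmonic weights the error is about
\[
\frac1{\ln H}\sum_{u=1}^H\frac{b_{s+u}-b_{s+1-u}}{u}.
\]
The sum is a truncated Hilbert transform. Classical results of Kolmogorov and Zygmund say that the Hilbert transform of a bounded function has exponential tails~\citep{zygmund}. Their method shows that the error exceeds $\gamma$ on only an $O(H^{-\gamma})$ fraction of the dates, for every sequence $b$.

\subsubsection{From Forecasts to the Median}

One might expect the median to be easier than the individual effects, since forecast errors could cancel in a large population. In the worst case they do not. Suppose that every forecast misses with probability at least $\nu$. We construct two populations that no adaptive design can distinguish. A fraction $(1+\nu)/2$ of the effects lie above $\gamma$ in the first, and the same fraction lie below $-\gamma$ in the second. Conversely, a never-treated group reveals how often a forecaster errs in each direction. Balancing the two directions gives rank error $\nu/2$.

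\subsubsection{Optimality of Harmonic Weights}

Consider a Markov chain that waits about $r$ periods before it switches. With probability about $\ell/r$ it switches within $\ell$ periods of the launch, which changes the outcomes at all lags from $\ell$ to $r$. Such a chain can move the future in only one direction, and this loses a factor of two in the exponent. We therefore nest chains on several time scales, with alternating signs. Given one and the same past, the odd chains can push the future up and the even chains can push it down. Each direction then pays for only half of the scales.

\subsection{Our Contributions}

Let $\nu(w,\gamma)$ denote the forecast variability (Definition~\ref{def:var}). Let $\gamma^*(w,\eps)$ be the smallest additive error that any adaptive algorithm can guarantee at rank error $\eps$ in large populations (Definition~\ref{def:opt}). The formal versions of the following results are Theorems~\ref{thm:lower}, \ref{thm:harmonic}, \ref{thm:extremal}, \ref{thm:alg} and~\ref{thm:main}.

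\begin{theorem}[Variability Is the Exact Limit (Informal)]
No algorithm has rank error below $\nu(w,\gamma)/2$ at tolerance $\gamma$. A non-adaptive design has rank error $\nu(w,\gamma)/2+O(n^{-1/2})$ at every larger tolerance.
\end{theorem}

Our main result shows that this limit can tend to zero, and identifies how fast.

\begin{theorem}[The MTE Is Estimable (Informal)]
With harmonic weights, each individual's effect can be estimated within $\gamma$ with probability $1-O(H^{-\gamma})$, and the MTE with rank error $O(H^{-\gamma}+n^{-1/2})$. For fixed $\gamma<1/2$, no weights allow a rank error below $H^{-\gamma-o(1)}$. As $\eps\to0$ with $H\ge\eps^{-3}$,
\[
\inf_w\gamma^*(w,\eps)=(1+o(1))\,\frac{\ln(1/\eps)}{\ln H}.
\]
\end{theorem}

An application may dictate its own weights. Call $w_{2^j}+\dots+w_{2^{j+1}-1}$ the $j$th \emph{dyadic mass} of $w$.

\begin{theorem}[Every Discount Function (Informal)]
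For nonincreasing $w$ and $\eps\le1/25$, the error $\gamma^*(w,\eps)$ is within an absolute constant factor of the sum of the $\lceil\ln(1/\eps)\rceil$ largest dyadic masses. For general weights, the MTE is estimable if and only if the explicit quantity $B(w)$ of Definition~\ref{def:spread} tends to zero.
\end{theorem}

\section{Preliminaries and Problem Formulation}

There are $n$ individuals and $3H$ periods. The possible launch dates are $S=\{H,\dots,2H-1\}$. Individual $i$ has a \emph{control path} $\mathbf b_i\in[0,1]^{3H}$. For each $s\in S$ she also has treated outcomes $a_{i,t}(s)\in\R$ for $t>s$. These numbers are fixed and arbitrary, and together they form a \emph{population}. We write $\mathbf b_{\le s}=(b_1,\dots,b_s)$ and $(x)^+=\max\{x,0\}$. The letter $C$ denotes an absolute constant whose value may change.

\begin{assumption}[No Anticipation]
An individual launched at $s$ shows $b_{i,t}$ for $t\le s$ and $a_{i,t}(s)$ for $t>s$. An individual who is never launched shows $\mathbf b_i$.
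\end{assumption}

\begin{assumption}[SUTVA]
An individual's outcomes do not depend on the launch dates of the others.
\end{assumption}

\begin{definition}[Weights and Effects]
\emph{Weights} are numbers $w_1,\dots,w_H\ge0$ with sum $1$. We set $w_u=0$ for $u>H$. The \emph{harmonic weights} are $w_u=1/(uh)$, where $h=\sum_{u\le H}1/u\ge\ln H$. Let
\[
Y_s(\mathbf b)=\sum_{u=1}^Hw_ub_{s+u},\qquad \tau_i(s)=\sum_{u=1}^Hw_u\,a_{i,s+u}(s)-Y_s(\mathbf b_i).
\]
The MTE is the median of the vector $\boldsymbol\tau$ of all $nH$ effects $\tau_i(s)$.
\end{definition}

The MTE is thus a function of the population and does not depend on the design.

\begin{definition}[Approximation]
A number $m$ is a \emph{$(\gamma,\eps)$-approximation} of the MTE if the fraction of entries of $\boldsymbol\tau$ strictly below $m-\gamma$ and the fraction strictly above $m+\gamma$ are each at most $\frac12+\eps$.
\end{definition}

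For $\gamma=0$ this is the quantile approximation of \citet{ab}. The next quantity plays the role that variability plays in their work.

\begin{definition}[Forecast Variability]\label{def:var}
A \emph{forecaster} is a real function $g(s,\mathbf b_{\le s})$. Its \emph{miss rate} on a path is
\[
\miss_\gamma(g,\mathbf b)=\frac1H\,\big|\{s\in S:\ |Y_s(\mathbf b)-g(s,\mathbf b_{\le s})|>\gamma\}\big|.
\]
A \emph{randomized forecaster} is a finite mixture of forecasters, and its miss rate is the corresponding average. For a finitely supported distribution $\pi$ on control paths, let
\[
\nu_\pi(w,\gamma)=\min_g\ \E_{\mathbf b\sim\pi}\miss_\gamma(g,\mathbf b).
\]
The \emph{forecast variability} is $\nu(w,\gamma)=\sup_\pi\nu_\pi(w,\gamma)$. The \emph{mirror forecaster} is $g=\sum_uw_ub_{s+1-u}$.
\end{definition}

The constant forecast $1/2$ shows that $\nu(w,\gamma)=0$ for $\gamma\ge1/2$.

\begin{remark}
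The case $H=1$ is the one-period problem with continuous outcomes and a baseline measurement. Here $\nu=1-1/k$ with $k=\lceil1/(2\gamma)\rceil$. Indeed, $k$ intervals of length $2\gamma$ cover $[0,1]$, and $[0,1]$ contains $k$ points with gaps larger than $2\gamma$.
\end{remark}

We use two measures of how concentrated the weights are on a few time scales.

\begin{definition}[Concentration of Weights]\label{def:spread}
The $j$th \emph{dyadic block} is $\{2^j,\dots,2^{j+1}-1\}$, for $j\ge0$. Let $c_j$ be its total weight, and let $\Lambda_p(w)$ be the sum of the $p$ largest $c_j$. Let
\[
B(w)=\max_{m\ge1}\bigg(\sum_{k\ge1}\Big(\sum_{km\le u<(k+1)m}w_u\Big)^2\bigg)^{1/2}.
\]
\end{definition}

The terms with $m=2^j$ and $k=1$ show that $B(w)\ge\Lambda_1(w)$.

\subsection{Formalizing the Algorithm}

\begin{definition}[Adaptive Algorithm]
At the end of each period $s\in S$, an \emph{algorithm} chooses which of the untreated individuals to launch. The choice may depend on all outcomes seen so far and on internal randomness. After the last period, it outputs an estimate $\hat m$ and a \emph{width} $\hat\eps$. It has \emph{error $\delta$ at tolerance $\gamma$} if, on every population, $\hat m$ is a $(\gamma,\hat\eps)$-approximation with probability at least $1-\delta$.
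\end{definition}

\begin{definition}[Optimal Additive Error]\label{def:opt}
Let $\gamma^*(w,\eps)$ be the infimum of the $\gamma$ with the following property. For every $\delta>0$ and all large $n$, some algorithm has error $\delta$ at tolerance $\gamma$ and always outputs the width $\eps$. The MTE is \emph{estimable} along a sequence of weights if $\gamma^*(w,\eps)\to0$ for every $\eps>0$.
\end{definition}

\section{Forecast Variability \& Median Width}

We first show that no algorithm can beat half the variability. The first lemma extends the indistinguishability argument of \citet{ab} to experiments over time. An algorithm sees one observable path for each individual, so only the laws of these paths matter.

\begin{lemma}\label{lem:indist}
Let $\eta,\eta'$ be finitely supported distributions of the potential outcomes of one individual. Suppose that, for each fixed launch date and for no launch, the observed path has the same law under both. Then every algorithm has the same output distribution under $\eta^{\otimes n}$ and $\eta'^{\otimes n}$.
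\end{lemma}
\begin{proof}
Fix the internal randomness. Fix a possible transcript, which lists a launch decision and an observed path for each individual. By induction on the period, a population produces this transcript if and only if each individual shows her listed path under her listed decision. The probability of this is a product of $n$ factors, each of which is the same under $\eta$ and $\eta'$.
\end{proof}

The next lemma is a special case of the sharpness of the bounds of \citet{makarov}.

\begin{lemma}\label{lem:couple}
Let $Y$ be finitely supported, and let $p=\min_c\Pr[|Y-c|>\gamma]$. There are copies $Y^{\lo},Y^{\hi}$ of $Y$, and an event $F$ of probability $p$, such that $Y^{\hi}-Y^{\lo}>2\gamma$ almost surely on $F$.
\end{lemma}
\begin{proof}
Let $Q$ be the quantile function of $Y$ and let $\xi$ be uniform on $(0,1)$. Set $Y^{\lo}=Q(\xi)$, $Y^{\hi}=Q((\xi+1-p)\bmod1)$ and $F=\{\xi<p\}$. Almost surely $Q$ is constant near $\xi$. Hence on $F$ the law of $Y$ gives the interval $[Y^{\lo},Y^{\hi}]$ a mass greater than $1-p$. By the definition of $p$, this interval is longer than $2\gamma$.
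\end{proof}

To prove the lower bound, we place the treated outcome midway between the two copies. Either copy could be the counterfactual.

\begin{theorem}[Lower Bound on Width]\label{thm:lower}
Let $\gamma<1/2$, let $\pi$ be a finitely supported distribution on control paths, and let $\nu_\pi=\nu_\pi(w,\gamma)$. There is a distribution $\eta$ of potential outcomes, with control law $\pi$, such that every algorithm with error $\delta$ at tolerance $\gamma$ satisfies, for all $\beta>0$,
\[
\Pr_{\eta^{\otimes n}}\big[\hat\eps<\nu_\pi/2-\beta\big]\le2\delta+2e^{-2\beta^2n}.
\]
\end{theorem}
\begin{proof}
Fix $s$ and draw the past $\mathbf b_{\le s}$ from $\pi$. Apply Lemma~\ref{lem:couple} to the conditional law of $Y_s(\mathbf b)$, obtaining $Y^{\lo}$, $Y^{\hi}$ and $F$. A forecaster can be optimized separately for each date and past, so the average of $\Pr[F]$ over $s\in S$ is $\nu_\pi$. Let $A=(Y^{\lo}+Y^{\hi})/2$ on $F$. Off $F$, let $A$ be $-1$ or $2$ according to a fair coin.

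For $\sigma\in\{\lo,\hi\}$ define $\eta^\sigma$ as follows. Draw $\mathbf b\sim\pi$. Then, independently for each $s$, draw $A_s$ from the conditional law of $A$ given the past $\mathbf b_{\le s}$ and given $Y^\sigma=Y_s(\mathbf b)$. Set $a_t(s)=A_s$ for all $t>s$. Under $\eta^\sigma$, the triple $(\mathbf b_{\le s},Y_s(\mathbf b),A_s)$ has the law of $(\mathbf b_{\le s},Y^\sigma,A)$. In particular, the laws of $\mathbf b$ and of $(\mathbf b_{\le s},A_s)$ do not depend on $\sigma$, so Lemma~\ref{lem:indist} applies.

Under $\eta^{\lo}$, the effect $A-Y^{\lo}$ exceeds $\gamma$ on $F$ and also when $A=2$. So the fraction of entries of $\boldsymbol\tau$ above $\gamma$ is an average of $n$ independent $[0,1]$-valued variables with mean $(1+\nu_\pi)/2$. By Hoeffding's inequality it is at least $(1+\nu_\pi)/2-\beta$, except with probability $e^{-2\beta^2n}$. In that case every output with $\hat m\le0$ and $\hat\eps<\nu_\pi/2-\beta$ is wrong. Such outputs therefore have probability at most $\delta+e^{-2\beta^2n}$.

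Under $\eta^{\hi}$, the same argument applies to the effects below $-\gamma$ and the outputs with $\hat m\ge0$. The two output distributions are equal, so we can add the bounds and take $\eta=\eta^{\lo}$.
\end{proof}

\begin{remark}
The proof uses treated outcomes in $[-1,2]$. Restricting them to $[0,1]$ costs at most a factor of two. Take $A=Y^{\hi}$ on $F$ and $A=0$ otherwise. Use this for a fraction $\frac12+\frac{\nu_\pi}4$ of the individuals, and give the rest the constant effect $1$. In expectation, a fraction at least $\frac12+\frac{\nu_\pi}4$ of the effects are then at most $0$ in one population, and above $2\gamma$ in the other.
\end{remark}

\subsection{Upper Bounds on Variability}

Each bound in this subsection holds for one forecaster on every path, and so bounds $\nu$. Throughout, $e_s=Y_s(\mathbf b)-g(s,\mathbf b_{\le s})$ is the forecast error. We let $f(y)=b_{\lceil y\rceil}-\frac12$ on $(0,3H]$ and $f=0$ elsewhere, so that $|f|\le\frac12$.

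For harmonic weights, the error is essentially the real part of an analytic function whose imaginary part lies in $[-\frac\pi2,\frac\pi2]$. The exponential of that function has nonnegative real part, and we apply the classical proof of Kolmogorov's weak-type inequality to it.

\begin{theorem}[Harmonic Weights]\label{thm:harmonic}
For harmonic weights, the mirror forecaster satisfies $\miss_\gamma(g,\mathbf b)\le800H^{-\gamma}$ for every path $\mathbf b$ and every $\gamma>0$.
\end{theorem}
\begin{proof}
Let $k(y)=\sgn(y)/\lceil|y|\rceil$ for $0<|y|\le H$, and $k(y)=0$ otherwise. Then $he_s=\int f(y)k(y-s)\,dy$. For $\im z\ge0$ define
\[
\Phi(z)=\int\frac{f(y)}{y-z-i}\,dy.
\]
For real $x$ we have $\re\Phi(x)=\int f(y)\kappa(y-x)\,dy$, where $\kappa(y)=y/(1+y^2)$.

We first compare the two kernels. On $[1,H]$ both lie between $1/(y+1)$ and $1/y$, and $\int_0^1|k-\kappa|=1-\frac12\ln2$. Hence $\int_{-H}^H|k-\kappa|\le2+\ln2$. The integral of $|\kappa(y-s)|$ over those $y\in(0,3H]$ with $|y-s|>H$ is at most $\ln(s(3H-s)/H^2)\le\ln\frac94$. Finally, $\kappa$ has total variation $2$, so a shift by at most $1$ changes it by at most $2$ in $L^1$. These three bounds sum to less than $6$, and therefore
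\begin{equation}\label{eq:compare}
|he_s-\re\Phi(x)|\le3\qquad\text{for }s\in S,\ x\in[s,s+1].
\end{equation}

The function $\im\Phi/\pi$ is a Poisson integral of $f$, so $|\im\Phi|\le\pi/2$. Fix a sign and let $G=e^{\pm\Phi}$. Then $\re G\ge0$. For $t>0$, the function $\Psi=G/(G+t)$ is bounded and analytic on the closed upper half-plane. Its real part $(|G|^2+t\re G)/|G+t|^2$ is nonnegative, and it is at least $\frac12$ wherever $|G|\ge t$.

Let $z_0=3H/2+iH/2$. Then
\[
|\re\Phi(z_0)|\le\int_0^{3H/2}\frac{y\,dy}{y^2+H^2/4}=\tfrac12\ln10,
\]
so $|\Psi(z_0)|\le|G(z_0)|/t\le\sqrt{10}/t$. The Poisson kernel of $z_0$ is at least $1/(\pi H)$ on $[H,2H]$. The Poisson formula for $\re\Psi(z_0)$ thus gives
\[
\frac1H\,\big|\{x\in[H,2H]:|G(x)|\ge t\}\big|\le\frac{2\pi\sqrt{10}}t .
\]
If $|e_s|>\gamma$, then \eqref{eq:compare} gives $|\re\Phi|\ge\gamma h-3$ on all of $[s,s+1]$. Taking $t=e^{\gamma h-3}$ and adding over the two signs, the miss rate is at most $4\pi\sqrt{10}\,e^{3-\gamma h}\le800H^{-\gamma}$.
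\end{proof}

\begin{remark}[Individual Effects]
Launch an individual at a uniform date $s$, and subtract the mirror forecast from her weighted treated outcomes. The result is $\tau_i(s)+e_s$. So Theorem~\ref{thm:harmonic} recovers her own effect, with expected error $O(1/\log H)$, even when $n=1$. If everyone is launched on one random date, the same holds under arbitrary interference, for the effect of launching everyone rather than no one. The date may also depend on the potential outcomes. As long as no date has probability above $\Gamma/H$, the failure probability is at most $800\,\Gamma H^{-\gamma}$.
\end{remark}

For other discount functions we use the Calder\'on--Zygmund theorem in the following form~\citep[Theorems 5.3.3 and 5.4.1]{grafakos}. Let $k$ be odd, bounded and compactly supported. Suppose that $|k(y)|\le A/|y|$ and $\int_{|x|\ge2|y|}|k(x-y)-k(x)|\,dx\le A$ for all $y\ne0$. Then $\|k*f\|_p\le CAp\|f\|_p$ for all $p\ge2$.

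\begin{lemma}[Nonincreasing Weights]\label{lem:mono}
For nonincreasing $w$ and every integer $p\ge2$, the mirror forecaster has miss rate at most $e^{-p}$ at tolerance $C\Lambda_p(w)$, on every path.
\end{lemma}
\begin{proof}
Let $\theta=4\Lambda_p/p$. Write $w=w'+w''$ with $w''_u=\min\{w_u,\theta/u\}$, and split $e_s=e_s'+e_s''$ accordingly. If $u$ lies in block $j\ge1$, monotonicity gives $uw_u\le4c_{j-1}$. Fewer than $p$ of the $c_j$ exceed $\Lambda_p/p$. Allowing for block $0$, the vector $w'$ is supported on at most $p$ blocks. Hence $|e_s'|\le\Lambda_p$.

Let $k(y)=\sgn(y)w''_{\lceil|y|\rceil}$ for $y\neq0$. Then $|k(y)|\le\theta/|y|$, and $k$ is monotone on each half-line. Therefore
\[
\int_{2|y|}^\infty|k(x-y)-k(x)|\,dx=\Big|\int_{2|y|-y}^{2|y|}k(x)\,dx\Big|\le\theta,
\]
and likewise on the negative side. So the theorem above applies with $A=2\theta$. We have $e_s''=-(k*f)(s)$. The function $k*f$ is $2\theta$-Lipschitz, because $k$ has total variation at most $4\theta$. It follows that
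\[
\Big(\frac1H\sum_{s\in S}|e_s''|^p\Big)^{1/p}\le2\theta+H^{-1/p}\|k*f\|_p\le Cp\theta=4C\Lambda_p.
\]
Markov's inequality for $|e_s''|^p$ completes the proof.
\end{proof}

For general weights we use a different linear forecaster. Its construction follows \citet{nehari}, and the corresponding minimax problem for stationary processes goes back to \citet{grenander}. We need a theorem of C.~Fefferman~\citep{sledd,bonsall}: for nonnegative $w$ and every polynomial $P(z)=\sum_{u\ge1}P_uz^u$,
\begin{equation}\label{eq:feff}
\sum_{u\ge1}w_u|P_u|\le CB(w)\,\|P\|_{L^1(\mathbb T)} .
\end{equation}

\begin{lemma}[General Weights]\label{lem:general}
For every $w$, some forecaster satisfies $\miss_\gamma(g,\mathbf b)\le CB(w)^2/\gamma^2$ for all $\mathbf b$ and all $\gamma>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:feff} and the Hahn--Banach theorem, there is $\varphi\in L^\infty(\mathbb T)$ with $\|\varphi\|_\infty\le CB(w)$ and $\hat\varphi(u)=w_u$ for all $u\ge1$. Taking the real parts of the Fourier coefficients does not increase the norm, so we may assume they are real. Let $\Delta(u)=(1-|u|/H)^+$, and define $\psi$ by $\hat\psi(u)=(\Delta(u)+\Delta(u-H))\hat\varphi(u)$. Each of the two multipliers is a convolution with a modulated Fej\'er kernel, so $\|\psi\|_\infty\le2\|\varphi\|_\infty$. Also $\hat\psi(u)=w_u$ for $u\ge1$, and $\hat\psi(u)=0$ for $u\le-H$.

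Take $g=\frac12-\sum_{-H<u\le0}\hat\psi(u)f(s+u)$. Then $e_s=\sum_u\hat\psi(u)f(s+u)$, and Parseval's identity gives $\sum_se_s^2\le\|\psi\|_\infty^2\cdot3H/4$. The claim follows from Markov's inequality.
\end{proof}

\subsection{Lower Bounds on Variability}

The next lemma contains the nested chains from the overview. The minimum of the two products in its conclusion is what yields the sharp exponent.

\begin{lemma}[Nested Chains]\label{lem:bands}
Let $[\ell_1,r_1],\dots,[\ell_K,r_K]$ be intervals of positive integers with $\ell_{k+1}\ge2r_k$, and let $\Omega>0$ be their total weight. If $0<\rho<\frac12$ and $2\gamma\le(1-2\rho)\Omega$, then
\[
\nu(w,\gamma)\ge\frac12\Big(\frac\rho{22}\Big)^K\min\Big\{\prod_{k\text{ odd}}\frac{\ell_k}{r_k},\ \prod_{k\text{ even}}\frac{\ell_k}{r_k}\Big\}.
\]
\end{lemma}
\begin{proof}
Take $K$ independent stationary Markov chains, indexed by all integer times, with states \emph{idle} and \emph{active}. Chain $k$ moves from idle to active with probability $q_k=1/(2r_k)$, and from active to idle with probability $\rho q_k$. Add a chain $0$ that is always active. Let $b_t\in\{0,1\}$ be the parity of the largest $k$ that is active at time $t$. Making an odd chain active, or an even chain $k\ge2$ idle, cannot decrease $b_t$.

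Fix a forecaster and a date $s$. With probability $(\rho/(1+\rho))^K\ge(\rho/2)^K$, chains $1,\dots,K$ are all idle at time $s$. Condition on any past of the chains for which this holds. The forecast is now a fixed number. We measure time by the lag $u=t-s$.

Say that chain $k$ \emph{switches at} $T\in\{1,\dots,2r_k\}$ if it is idle at the lags $1,\dots,T-1$ and active at the lags $T,\dots,2r_k$. This has probability at least $q_k(1-q_k)^{2r_k-1}\ge q_k/e$. Call the chain \emph{early} if it switches at some $T\in(\ell_k/2,\ell_k]$, and \emph{late} if it switches at some $T\in(r_k,2r_k]$. Then
\[
\Pr[\text{early}]\ge\frac1{4e}\cdot\frac{\ell_k}{r_k},\qquad\Pr[\text{late}]\ge\frac1{4e}.
\]
Let $\mathcal E^+$ be the event that the odd chains among $1,\dots,K$ are early and the even ones are late. Let $\mathcal E^-$ be the event with the roles reversed. These two events are disjoint.

Couple the future conditioned on $\mathcal E^+$ with the future conditioned on $\mathcal E^-$. In both, chain $k$ is active at lag $2r_k$, so by the Markov property we can give it the same unconditioned continuation from there. Call the resulting paths $\mathbf b^+$ and $\mathbf b^-$. The early version of a chain is active whenever the late version is, so $\mathbf b^+\ge\mathbf b^-$ in every period.

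Consider a lag $u\in[\ell_k,r_k]$. Every chain $k'>k$ is idle in both futures, because $\ell_{k'}/2\ge r_k$. Chain $k$ is active in one future and idle in the other. If chain $k-1$ is active in both, the two outcomes differ, and so $b^+_{s+u}-b^-_{s+u}=1$. For $k=1$ this always happens. For $k\ge2$ we have $u\ge2r_{k-1}$, so chain $k-1$ is in its common continuation. Its probability $x$ of being idle starts at $0$ and evolves by $x\mapsto\rho q_{k-1}+(1-q_{k-1}-\rho q_{k-1})x$. This map is nondecreasing and fixes $\rho/(1+\rho)$, so $x$ never exceeds $\rho$.

The lags in the intervals at which the two paths agree thus have expected weight at most $\rho\Omega$. By Markov's inequality, with probability at least $\frac12$,
\[
Y_s(\mathbf b^+)-Y_s(\mathbf b^-)>(1-2\rho)\Omega\ge2\gamma,
\]
and then the forecast misses at least one of the two values. Hence $\Pr[\text{miss}\mid\mathcal E^+]+\Pr[\text{miss}\mid\mathcal E^-]\ge\frac12$. Given our past, a miss therefore has probability at least $\frac12\min\{\Pr[\mathcal E^+],\Pr[\mathcal E^-]\}$. Multiplying by $(\rho/2)^K$ and using $8e<22$ proves the lemma.
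\end{proof}

We now match each of the three upper bounds.

\begin{theorem}[Extremal Distributions]\label{thm:extremal}
The following hold for all weights $w$.
\begin{enumerate}
\item[(a)] If $\gamma<\frac12$ and $y=\gamma\log_2H\ge36/(1-2\gamma)^2$, then $\nu(w,\gamma)\ge H^{-\gamma}\,2^{-C\sqrt y\log y}$.
\item[(b)] For every integer $p\ge1$, we have $\nu(w,\Lambda_p(w)/8)\ge e^{-6p}$.
\item[(c)] We have $\nu(w,B(w)/8)\ge3/32$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $D=\lceil\sqrt y\rceil$, so that $D\ge6$ and $2\gamma\le1-3/D$. Among the dyadic blocks with $0\le j\le\log_2H$, delete the residue class of $j$ modulo $D$ that has the least weight. The remaining blocks have weight at least $1-1/D$. They form at most $M=(\log_2H)/D+3$ runs of consecutive blocks. Each run is an interval $[\ell,r]$ with $r/\ell\le2^D$, and the deleted blocks provide the separation that Lemma~\ref{lem:bands} requires.

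Keep the $K=\lceil2\gamma M/(1-3/D)\rceil$ heaviest runs, or all of them if there are fewer. Their weight satisfies
\[
\Omega\ge\Big(1-\frac1D\Big)\min\Big\{1,\frac KM\Big\}\ge\frac{1-1/D}{1-3/D}\cdot2\gamma\ge\frac{2\gamma}{1-2/D}.
\]
Lemma~\ref{lem:bands} with $\rho=1/D$ gives $\nu(w,\gamma)\ge\frac12(22D)^{-K}2^{-D(K+1)/2}$. Since $y\le D^2$,
\[
K\le1+(2y/D+3)(1+6/D)\le2y/D+19.
\]
So $D(K+1)/2\le y+10D$ and $K\log(22D)=O(\sqrt y\log y)$. As $2^{-y}=H^{-\gamma}$, the claim follows.

(b) Among the $p$ heaviest dyadic blocks, either those with even index or those with odd index have weight at least $\Lambda_p/2$. Apply Lemma~\ref{lem:bands} to them with $\rho=\frac14$. Each ratio $\ell_k/r_k$ is at least $\frac12$, so the bound is at least $\frac12\cdot176^{-p}\ge e^{-6p}$.

(c) Let $m$ attain the maximum in $B=B(w)$. Cut time into segments of length $m$, and let $\mathbf b$ equal an independent fair bit on each segment. Fix $s$ and the past. Then $Z=Y_s-\E[Y_s\mid\mathbf b_{\le s}]$ equals $\frac12\sum_j\pm\omega_j$, where the signs are independent and the $\omega_j$ are the weights of the segments that start after $s$. These segments cover all lags $u\ge m$. Each interval of lags $[km,(k+1)m)$ meets at most two segments, and each segment meets at most two such intervals. Hence $B^2\le4\sum_j\omega_j^2$, and $Z$ has standard deviation $\sigma\ge B/4$.

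Since $\E Z^4\le3\sigma^4$, the Paley--Zygmund inequality gives $\Pr[|Z|>\sigma/2]\ge3/16$. By symmetry, each of the events $Z>B/8$ and $Z<-B/8$ has probability at least $3/32$. Every forecast misses on one of them.
\end{proof}

These constructions use binary control paths and treat each date separately. They apply equally to a longer pre-treatment history and to any other distribution of launch dates.

\section{Algorithm}

In Section~\ref{sec:alg} we turn any forecaster into an estimator of the MTE whose width is half the forecaster's miss rate. In Section~\ref{sec:opt} we choose the best forecaster and derive the optimal errors.

\subsection{Approximating the Median}\label{sec:alg}

Algorithm~\ref{alg} computes the same contrast $d_i$ for every individual. For a treated individual, $d_i$ is her effect plus a forecast error. For an untreated one, it is a forecast error alone. Bounding the distribution of effects through prediction residuals is an idea used for covariates by \citet{fava} and \citet{jls}.

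\begin{algorithm}[!h]
\caption{\textsc{Launch-Median-Estimator}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Weights $w$, a randomized forecaster $g$, tolerance $\gamma$ and error $\delta$.
\STATE \textbf{Output:} An estimate $\hat m$ and a width $\hat\eps$.
\FOR{each individual $i$, independently}
\STATE Draw $s_i$ uniformly from $S$, and draw a forecaster $g_i$ from $g$.
\STATE With probability $1/2$ launch $i$ at $s_i$. Otherwise never launch $i$.
\STATE From her observed path $\mathbf y_i$, compute $d_i=\sum_uw_uy_{i,s_i+u}-g_i(s_i,\mathbf y_{i,\le s_i})$.
\ENDFOR
\STATE Let $L(m)=\frac2n\big(|\{i\text{ treated}:d_i<m\}|+|\{i\text{ untreated}:d_i>\gamma\}|\big)$.
\STATE Let $U(m)=\frac2n\big(|\{i\text{ treated}:d_i>m\}|+|\{i\text{ untreated}:d_i<-\gamma\}|\big)$.
\STATE Let $\hat m$ minimize $\max\{L(m),U(m)\}$, and let $\beta=\big(9+\sqrt{2\ln(2/\delta)}\big)/\sqrt n$.
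\STATE \textbf{return} $\hat m$ and $\hat\eps=\big(\max\{L(\hat m),U(\hat m)\}-\frac12+\beta\big)^+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix any population, and let $\alpha=\frac1n\sum_i\miss_\gamma(g,\mathbf b_i)$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a $(\gamma,\hat\eps)$-approximation with $\hat\eps\le\alpha/2+2\beta$. For harmonic weights and the mirror forecaster, this width is at most $400H^{-\gamma}+2\beta$, and the running time is $O(nH+n\log n)$.
\end{theorem}
\begin{proof}
Choose $i$ and $s$ uniformly and draw a forecaster from $g$. Let $\tau=\tau_i(s)$, let $e$ be the forecast error, and let $d=\tau+e$. Put $\alpha_+=\Pr[e>\gamma]$ and $\alpha_-=\Pr[e<-\gamma]$, so that $\alpha=\alpha_++\alpha_-$. For every $m$,
\begin{align*}
\E L(m)&=\Pr[d<m]+\alpha_+\ \ge\ \Pr[\tau<m-\gamma],\\
\E U(m)&=\Pr[d>m]+\alpha_-\ \ge\ \Pr[\tau>m+\gamma].
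\end{align*}

Let $R=\sup_m|L(m)-\E L(m)|$. After symmetrization, the treated part of $L$ becomes a simple random walk of at most $n$ steps, taken in the order of the $d_i$. By Doob's inequality it contributes at most $2\cdot\frac2n\cdot2\sqrt n$ to $\E R$. The untreated part does not depend on $m$ and contributes at most $1/\sqrt n$. Thus $\E R\le9/\sqrt n$. One individual changes $R$ by at most $2/n$, so McDiarmid's inequality gives $\Pr[R>\beta]\le\delta/2$. The same holds for $U$. Suppose that both deviations are at most $\beta$. The two displayed inequalities then show that $\hat m$ is a $(\gamma,\hat\eps)$-approximation.

To bound the width, let $q=(1+\alpha_--\alpha_+)/2\in[0,1]$. Since $d$ is finitely supported, there is an $m^*$ with $\Pr[d<m^*]\le q$ and $\Pr[d>m^*]\le1-q$. Both $\E L(m^*)$ and $\E U(m^*)$ are at most $(1+\alpha)/2$. Hence $\max\{L(\hat m),U(\hat m)\}\le(1+\alpha)/2+\beta$, as required.

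The harmonic case follows from Theorem~\ref{thm:harmonic}. Each contrast takes $O(H)$ time, and $\hat m$ is found by sorting the contrasts.
\end{proof}

The width is computed from the data, so it is smaller on populations that are easier to forecast.

\subsection{Computing the Optimal Error}\label{sec:opt}

It remains to find one forecaster that attains the variability on all paths.

\begin{lemma}\label{lem:minimax}
For every $\gamma'>\gamma$, some randomized forecaster satisfies $\miss_{\gamma'}(g,\mathbf b)\le\nu(w,\gamma)$ for all $\mathbf b$.
\end{lemma}
\begin{proof}
Restrict the outcomes to a finite grid in $[0,1]$ that comes within $\gamma'-\gamma$ of every point. There are finitely many grid paths, and so finitely many possible patterns of misses. By von Neumann's minimax theorem, some randomized forecaster has miss rate at most $\nu(w,\gamma)$ at tolerance $\gamma$ on every grid path. For a general path, round each outcome to the grid before forecasting. Rounding changes $Y_s$ by at most $\gamma'-\gamma$.
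\end{proof}

\begin{theorem}[Limits of Approximating the MTE]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $\nu(w,\gamma)>2\eps$, then $\gamma^*(w,\eps)\ge\gamma$. If $\nu(w,\gamma)<2\eps$, then $\gamma^*(w,\eps)\le\gamma$.
\item[(ii)] As $\eps\to0$, uniformly in $H\ge\eps^{-3}$, we have $\inf_w\gamma^*(w,\eps)=(1+o(1))\ln(1/\eps)/\ln H$. Harmonic weights attain this asymptotic value.
\item[(iii)] For all $w$ and $\eps\le1/25$, we have $B(w)/8\le\gamma^*(w,\eps)\le CB(w)/\sqrt\eps$. Hence the MTE is estimable if and only if $B(w)\to0$.
\item[(iv)] For nonincreasing $w$, $\eps\le1/25$ and $p=\lceil\ln(1/\eps)\rceil$, we have $\Lambda_p(w)/104\le\gamma^*(w,\eps)\le C\Lambda_p(w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In the first case choose $\pi$ and $\beta>0$ with $\eps<\nu_\pi/2-\beta$. For large $n$, Theorem~\ref{thm:lower} rules out an algorithm with width $\eps$ and error $1/4$ at any tolerance up to $\gamma$. In the second case, use the forecaster of Lemma~\ref{lem:minimax} in Theorem~\ref{thm:alg}. For large $n$ its width bound is below $\eps$, so we may report $\eps$. Now let $\gamma'\downarrow\gamma$.

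(ii) By (i) and Theorem~\ref{thm:harmonic}, harmonic weights have $\gamma^*\le\ln(400/\eps)/\ln H$. For the converse, fix $\zeta\in(0,1)$ and let $\gamma=(1-\zeta)\ln(1/\eps)/\ln H\le1/3$. For all small $\eps$, Theorem~\ref{thm:extremal}(a) gives $\nu(w,\gamma)\ge\eps^{1-\zeta+o(1)}>2\eps$, uniformly in $H$ and $w$.

(iii) Combine (i) with Lemma~\ref{lem:general} and Theorem~\ref{thm:extremal}(c), noting that $3/32>2/25$.

(iv) The upper bound follows from (i) and Lemma~\ref{lem:mono}. If $p\le7$, then (iii) gives $\gamma^*\ge\Lambda_1/8\ge\Lambda_p/56$. Otherwise let $p'=\lfloor(p-2)/6\rfloor\ge p/13$. Then $e^{-6p'}\ge e^{2-p}>2\eps$. So Theorem~\ref{thm:extremal}(b) gives $\gamma^*\ge\Lambda_{p'}/8\ge(p'/p)\Lambda_p/8\ge\Lambda_p/104$.
\end{proof}

\begin{remark}[Common Discount Functions]
For nonincreasing weights, $\Lambda_1\le\max_uuw_u\le4\Lambda_1$. So the MTE is estimable exactly when $\max_uuw_u\to0$. Among the power laws $w_u\propto u^{-a}$ with fixed $a\ge0$, this holds only for $a=1$. It fails for flat weights. It also fails for exponential discounting $w_u\propto\lambda^u$, however $\lambda<1$ depends on $H$. To see this, let $m=\min\{H,\lceil1/(1-\lambda)\rceil\}$ and $u=\lceil m/2\rceil$. Then $w_u\ge w_1/2\ge1/(2m)$, so $uw_u\ge1/4$.
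\end{remark}

\section{Conclusion}

We showed that randomizing the launch date makes individual treatment effects and their median estimable with no model of the outcomes, provided that the effect is spread over many time scales. Forecast variability gives the exact limit, and harmonic weights are asymptotically optimal. The additive error decreases only logarithmically in the horizon. Our lower bounds show that a faster worst-case rate requires assumptions on the outcomes.

Two questions remain. For weights that are not monotone, Theorem~\ref{thm:main}(iii) leaves the dependence on $\eps$ open. Also, our estimand pools all launch dates. If it included only the dates actually chosen, an adaptive experimenter could wait for a predictable moment, and we do not know the optimal exponent in that case.

\begin{thebibliography}{99}\small
\bibitem[Abadie et~al.(2010)]{adh} A.~Abadie, A.~Diamond and J.~Hainmueller. Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.}, 105, 2010.
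\bibitem[Addanki and Bhandari(2024)]{ab} R.~Addanki and S.~Bhandari. Limits of approximating the median treatment effect. \emph{COLT}, 2024.
\bibitem[Athey and Imbens(2022)]{atheyimbens} S.~Athey and G.~Imbens. Design-based analysis in difference-in-differences settings with staggered adoption. \emph{J. Econometrics}, 226, 2022.
\bibitem[Bonsall(1984)]{bonsall} F.~F. Bonsall. Boundedness of Hankel matrices. \emph{J. London Math. Soc.}, 29, 1984.
\bibitem[Callaway(2021)]{callaway} B.~Callaway. Bounds on distributional treatment effect parameters using panel data with an application on job displacement. \emph{J. Econometrics}, 222, 2021.
\bibitem[Chen(2023)]{chen} J.~Chen. Synthetic control as online linear regression. \emph{Econometrica}, 91, 2023.
\bibitem[Drucker(2013)]{drucker} A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Trans. Comput. Theory}, 5, 2013.
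\bibitem[Du and Li(2026)]{duli} J.~Du and X.~Li. Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607, 2026.
\bibitem[Fan and Park(2010)]{fanpark} Y.~Fan and S.~S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory}, 26, 2010.
\bibitem[Fava(2024)]{fava} B.~Fava. Predicting the distribution of treatment effects: A covariate-adjustment approach. arXiv:2407.14635, 2024.
\bibitem[Grafakos(2014)]{grafakos} L.~Grafakos. \emph{Classical Fourier Analysis}. Third edition, Springer, 2014.
\bibitem[Grenander(1957)]{grenander} U.~Grenander. A prediction problem in game theory. \emph{Ark. Mat.}, 3, 1957.
\bibitem[Heckman et~al.(1997)]{hsc} J.~Heckman, J.~Smith and N.~Clements. Making the most out of programme evaluations and social experiments. \emph{Rev. Econ. Stud.}, 64, 1997.
\bibitem[Ji et~al.(2023)]{jls} W.~Ji, L.~Lei and A.~Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
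\bibitem[Kallus(2022)]{kallus} N.~Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. \emph{NeurIPS}, 2022.
\bibitem[Makarov(1982)]{makarov} G.~D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory Probab. Appl.}, 26, 1982.
\bibitem[Nehari(1957)]{nehari} Z.~Nehari. On bounded bilinear forms. \emph{Ann. of Math.}, 65, 1957.
\bibitem[Qiao and Valiant(2019)]{qv} M.~Qiao and G.~Valiant. A theory of selective prediction. \emph{COLT}, 2019.
\bibitem[Roth and Sant'Anna(2023)]{roth} J.~Roth and P.~Sant'Anna. Efficient estimation for staggered rollout designs. \emph{J. Polit. Econ. Microeconomics}, 1, 2023.
\bibitem[Sledd and Stegenga(1981)]{sledd} W.~T. Sledd and D.~A. Stegenga. An $H^1$ multiplier theorem. \emph{Ark. Mat.}, 19, 1981.
\bibitem[Zygmund(1959)]{zygmund} A.~Zygmund. \emph{Trigonometric Series}. Second edition, Cambridge University Press, 1959.
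\end{thebibliography}

\end{document}
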